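\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{nosep}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\li}{\ell_{\inf}}
\newcommand{\ls}{\ell_{\sup}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Memory and rate limits of distributed optimization on directed networks via contraction analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

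\begin{document}
\maketitle

\begin{abstract}
Distributed primal-dual dynamics are partially contractive on every connected undirected graph, with two state vectors per agent and no knowledge of the graph. This note determines what the same guarantee costs on directed networks, for time-invariant first-order solvers, linear or smooth nonlinear, run by identical agents. First, no solver with a finite-dimensional state is contractive on all directed rings. Then, we quantify the obstruction: the best solver with $d$ states that covers all networks of mixing time up to $\chi_0$ is slower than averaging by a factor $\chi_0^{\Theta(1/d)}$, and $\Theta(\log\chi_0)$ states are necessary and sufficient to keep this factor bounded. With unbounded memory, one explicit solver is contractive on every network, and the optimal factor is exactly the square of the condition number. Finally, we bound the tracking error of the new solvers, and show that finite-dimensional linear dynamics that converge on all weighted directed rings are destabilized by costs that vary arbitrarily slowly.
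\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
In distributed optimization, $N$ agents minimize a sum of private costs by evaluating their own gradients and exchanging messages with neighbors. Cisneros-Velarde, Jafarpour and Bullo~\cite{CJB} proved that the primal-dual (PD) dynamics for this problem are partially contractive. This says more than exponential convergence. It remains true when the costs change over time, and so it yields tracking and robustness guarantees. Their solver also stores only two vectors per agent and has no parameter that depends on the graph.

The graph in~\cite{CJB} is undirected, and the proof uses the symmetry of its Laplacian. We ask whether \emph{any} solver can keep these properties when links are one-way. The question matters whenever agents are programmed before the network is known. The answer is negative, and so we also ask how much memory and speed must be given up.

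Let $\kappa$ be the condition number of the costs and $\chi$ the mixing time of the network. Plain averaging contracts disagreement by $1-1/\chi$ per round. We say that a solver has \emph{slowdown} $R$ on a class of networks if it contracts by $1-1/(R\chi)$ on each of them. Our subject is the smallest possible slowdown.

\paragraph*{Literature review}
Contractivity of PD dynamics is studied in~\cite{NVTS,CJB,DCGRB}. On undirected graphs, the discrete-time method NIDS~\cite{LSY} has network-independent parameters. On balanced digraphs, PD dynamics can diverge~\cite{GC}. Convergence is restored in~\cite{GC,KCM,NOS} under conditions on the gains that involve the network. The closest positive result is the two-state method SVL~\cite{SVL}, which tolerates sector-bounded gradients and switching digraphs but is tuned with the mixing time.

Among negative results, \cite{canon} shows that a linear solver needs at least two state vectors, and~\cite{Scaman,SVL} give lower bounds on rates that hold even when the mixing time is known. The loss of stability of higher-order consensus protocols on growing networks~\cite{TBS} is similar in spirit to our first result, but it concerns protocols of a prescribed form. Limits and designs obtained from the circle criterion and from analytic interpolation appear in~\cite{LS,ZWLCG,OGJ}. We follow that approach, with time and the network as two independent complex variables. We know of no earlier memory lower bound for this problem that grows with the mixing time, and of no earlier first-order solver that is contractive on all directed networks.

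\paragraph*{Contributions}
We consider strongly convex and Lipschitz smooth costs in dimension $n\ge2$, doubly stochastic networks, and the solvers defined in Section~\ref{sec:model}.

(i) We prove that a solver with finite memory is contractive on only finitely many directed rings (Theorem~\ref{th:memory}).

(ii) We determine the trade-off between memory and speed, up to constants in the exponent. For fixed $n$ and $\kappa$, the optimal slowdown with $d$ states on the networks with $\chi\le\chi_0$ is $\chi_0^{\Theta(1/d)}$, until it becomes bounded at $d=\Theta(\log\chi_0)$ (Corollary~\ref{cor:tradeoff}).

(iii) We construct a solver with unbounded memory that is contractive on all networks, and prove that the optimal slowdown on this class is exactly $\kappa^2$ (Theorem~\ref{th:kappa}). Every such solver needs order $\kappa^2$ rounds per digit even on networks with $\chi\le2$. On undirected networks, a PD iteration needs order $\kappa+\chi$.

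(iv) We bound the tracking error of the new solvers (Corollary~\ref{cor:track}). In the continuous-time setting of~\cite{CJB}, we show that the failure in (i) is an exponential instability, and that it occurs with a fixed optimizer and arbitrarily slowly varying Hessians (Theorem~\ref{th:ct}).

\paragraph*{Paper organization}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:theory} translates contractivity into bounds on a function of two variables. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat finite and unbounded memory. Section~\ref{sec:tv} concerns time-varying problems, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Notation, definitions and useful results}

We write $\norm{\cdot}$ for the Euclidean norm and its induced norm, $\D$ for the open unit disc, $\Pi=\mathbf 1\mathbf 1^\top/N$, and $S_N$ for the $N\times N$ cyclic shift. Bold letters stack the agents' vectors, as in $\bx=(x^1,\dots,x^N)$. An $N\times N$ matrix acts on them through its Kronecker product with the identity.

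Fix $n\geq2$ and $0<\li<\ls$, and set
\[
\kappa=\frac{\ls}{\li},\qquad a=\frac{\ls+\li}{2},\qquad b=\frac{\ls-\li}{2},\qquad q=\frac ba=\frac{\kappa-1}{\kappa+1}.
\]
A \emph{cost} is a function $f:\R^n\to\R$ that is strongly convex with constant $\li$ and Lipschitz smooth with constant $\ls$. For a cost, the map $x\mapsto(\nabla f(x)-ax)/b$ is $1$-Lipschitz.

A \emph{network} is a doubly stochastic matrix $W$, of any size, with $\sigma(W):=\norm{W-\Pi}<1$. Its \emph{mixing time} is $\chi(W)=1/(1-\sigma(W))$. The \emph{directed ring} of size $N$ is $(I+S_N)/2$.

Besides elementary complex analysis, we use two classical facts. If $\sum_jc_jz^j$ is bounded by one on $\D$, then so are its Fej\'er means $\sum_{j<l}(1-j/l)c_jz^j$. If $\norm{A}\le\sigma$ and $h$ is holomorphic near the disc $|w|\le\sigma$, then $\norm{h(A)}\le\max_{|w|\le\sigma}|h(w)|$ (von Neumann's inequality~\cite[Chapter~1]{Paulsen}).

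The following proposition, proved in the Appendix, is the source of our memory bounds. It limits the number of scales at which a bounded rational function can vary.

\begin{proposition}\label{prop:rat}
Let $U$ be a quotient of coprime polynomials of degree at most $d$ in each of two variables. Assume that $U$ is holomorphic and $|U|\le1$ on $\D^2$, and let $\Phi(s,p)=U\big(\frac{1-s}{1+s},\frac{1-p}{1+p}\big)$.
\begin{enumerate}
\item\label{rat1} For all $0<t_1<t_2$,
\[
\int_0^\infty\max_{s,s'\in[t_1p,\,t_2p]}|\Phi(s,p)-\Phi(s',p)|\,\frac{dp}{p}\le 4d\log\frac{t_2}{t_1}.
\]
\item\label{rat2} The rational functions $U(1,\cdot)$ and $U(\cdot,1)$ are well defined, and $\lim_{z\to1}U(1,z)=\lim_{z\to1}U(z,1)$.
\end{enumerate}
\end{proposition}

\subsection{Basic concepts on distributed solvers and contraction}\label{sec:model}

A \emph{solver} consists of a normed space $X$ of states, a normed space of messages, and three maps $C,G,F$. Given a network $W$ and costs $f_i(\cdot,k)$, $k=0,1,\dots$, agent $i$ starts from $\xi^i(0)=0\in X$ and iterates
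\begin{equation}\label{eq:solver}
\begin{split}
x^i(k)&=C(\xi^i(k)),\qquad g^i(k)=\nabla f_i(x^i(k),k),\\
\xi^i(k+1)&=F\Big(\xi^i(k),\,g^i(k),\,\sum_{j}W_{ij}\,G(\xi^j(k),g^j(k))\Big).
\end{split}
\end{equation}
The maps may depend on $n,\li,\ls$, but they are the same on all networks. The \emph{memory} of the solver is $\dim X$. We make two standing assumptions:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} $C$, $G$ and $F$ vanish at the origin and are Fr\'echet differentiable there;
\item\label{A2} on every network, the map from the sequence $\bg$ to the sequence $\bx$ commutes with the signed permutations of the coordinates of $\R^n$.
\end{enumerate}
The solver is \emph{linear} if the three maps are bounded and linear. The model contains NIDS, SVL, gradient tracking and the Euler discretization of the dynamics in~\cite{CJB}. It excludes agent identifiers, randomization and time-dependent parameters.

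A solver is \emph{contractive on $W$ with factor} $\rho\in(0,1)$ if the following conditions hold:
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item\label{C1} for time-invariant costs, each $x^i(k)$ converges to the minimizer of $\sum_jf_j$;
\item\label{C2} there is a constant $K$ such that, for any two sequences of costs that differ at only one time $k_0$, the two runs satisfy
\[
\norm{\bx(k)-\bx'(k)}\le K\rho^{k-k_0}\norm{\bg(k_0)-\bg'(k_0)},\qquad k\ge k_0 .
\]
\end{enumerate}
It is \emph{contractive on $W$} if this holds for some $\rho$. The constant $K$ may depend on $W$.

Let $R^*(d,\chi_0)$ be the infimum of the numbers $R>1$ for which some solver with memory at most $d$ is contractive with factor $1-1/(R\chi(W))$ on every network with $\chi(W)\le\chi_0$. We allow $d=\infty$ and $\chi_0=\infty$.

\begin{remark}[Partial contraction]
Suppose that the state update is Lipschitz in $\bg$ and that, for all costs, it contracts by $\rho$ a continuous seminorm on differences of reachable states. If this seminorm dominates $\norm{\bx-\bx'}$, then~\ref{C2} holds. This is the discrete-time form of the partial contractivity in~\cite{CJB}. Our lower bounds therefore apply to every such seminorm, Euclidean or not.
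\end{remark}

\begin{remark}[The undirected case]\label{rem:undirected}
NIDS~\cite{LSY} is the PD iteration
\[
\bx^+=W(\bz-\nu),\qquad \nu^+=\nu+(I-W)(\bz-\nu),\qquad\text{where }\bz=\bx-\bg/\ls .
\]
Let $W$ be symmetric and positive semidefinite. Then $\Pi\nu=0$, and on the eigenspace of an eigenvalue $w\neq1$,
\[
\norm{\bx^+}^2+\frac{\norm{\nu^+}^2}{1-w}\le w\norm{\bz-\nu}^2+\frac{\norm{\nu^+}^2}{1-w}=\norm{\bz}^2+w\frac{\norm{\nu}^2}{1-w}.
\]
The same holds for differences of runs, and $\bx\mapsto\bz$ is $(1-1/\kappa)$-Lipschitz. So memory $2n$ gives the factor $\max\{1-1/\kappa,\sqrt{\sigma(W)}\}$ on all these networks at once.
\end{remark}

\section{Theoretical contraction results}\label{sec:theory}

We use $\bu=(\bg-a\bx)/b$ as the input in place of $\bg$. By~\ref{A1}, the linearization of~\eqref{eq:solver} at the origin has the form
\[
\xi^+=(I\otimes A_0+W\otimes A_1)\xi+(I\otimes B_0+W\otimes B_1)\bu,\qquad \bx=-(I\otimes C_0)\xi,
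\]
where $A_0,A_1,B_0,B_1,C_0$ do not depend on $W$. The \emph{transfer function} of the solver is the power series
\begin{equation}\label{eq:T}
T(\zeta,\eta)=C_0(I-\zeta A_0-\eta A_1)^{-1}(\zeta B_0+\eta B_1).
\end{equation}
Here $\zeta$ stands for a delay, and $\eta$ for a delay together with one exchange of messages.

If $M_{j,r}$ is the coefficient of $\zeta^{j-r}\eta^r$, the impulse response at lag $j$ is $-\sum_{r\le j}W^r\otimes M_{j,r}$. On a large ring the matrices $I,W,\dots,W^j$ are linearly independent. Hence, by~\ref{A2}, each $M_{j,r}$ commutes with all signed permutations and is a multiple of $I_n$. We thus regard $T$ as a scalar series, and write
\[
T_w(\zeta)=T(\zeta,w\zeta)=\sum_{j\ge1}t_j(w)\zeta^j,
\]
where the $t_j$ are real polynomials. The linearization becomes
\begin{equation}\label{eq:conv}
\bx(k)=-\sum_{j=1}^kt_j(W)\,\bu(k-j).
\end{equation}
If the memory $d$ is finite, then $T$ is a quotient of polynomials of degree at most $d$, by Cramer's rule.

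Let $\mathcal D$ be the set of pairs of positive numbers $(r_1,r_2)$ such that $T$ converges and $|T|\le1$ for $|\zeta|<r_1$, $|\eta|<r_2$.

\begin{theorem}[Necessary conditions for contractivity]\label{th:nec}
Consider a solver with transfer function $T$.
\begin{enumerate}
\item\label{nec1} If the solver is contractive on $W$ with factor $\rho$ and $w$ is an eigenvalue of $W$, then $T_w$ converges and $|T_w|<1$ for $|\zeta|<1/\rho$. Moreover, $T_1(1)=q$, and $T_w(1)=0$ if $w\ne1$.
\item\label{nec2} Let $0<\sigma<1$. If the solver is contractive on all networks with $\sigma(W)\le\sigma$, then $(1,\sigma)\in\mathcal D$. If it has a common factor $\rho$ on them, then $(1/\rho,\sigma/\rho)\in\mathcal D$ and $T(1,\cdot)\equiv0$.
\item\label{nec3} If $(r_1,r_2),(\tilde r_1,\tilde r_2)\in\mathcal D$ and $0\le\theta\le1$, then $(r_1^{1-\theta}\tilde r_1^{\,\theta},r_2^{1-\theta}\tilde r_2^{\,\theta})\in\mathcal D$.
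\end{enumerate}
\end{theorem}

\begin{remark}
Statement~\ref{nec1} combines the necessity of the circle criterion, which also underlies~\cite{LS}, with the conditions at $\zeta=1$ known for linear solvers~\cite{canon}. Statement~\ref{nec3} is the classical logarithmic convexity of domains of power series.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
Take the costs $\frac12x^\top(aI_n+b\Delta_i(k))x$, with $\Delta_i(k)$ symmetric and $\norm{\Delta_i(k)}\le1$, and let $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_N)$. The run stays at the origin. Add linear terms $\varepsilon b\,x^\top e^i$ at a single time, apply~\ref{C2}, and differentiate at $\varepsilon=0$. By superposition, the solution of~\eqref{eq:conv} with $\bu(k)=\Delta(k)\bx(k)+\be(k)$ satisfies
\begin{equation}\label{eq:iss}
\norm{\bx(k)}\le Kb\sum_{j<k}\rho^{k-j}\norm{\be(j)}
\end{equation}
for all sequences $\Delta$ and $\be$. The choice $\Delta=0$ gives $\norm{t_j(W)}\le Kb\rho^j$, so $T_w$ converges for $|\zeta|<1/\rho$.

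Let $\bx_\varepsilon$ be the run for the time-invariant costs $\frac a2\norm{x}^2+\varepsilon b\,x^\top e^i$, with $\varepsilon>0$. By~\ref{C1}, it converges to $-\varepsilon q\Pi\be$. Removing the linear terms at time $0$ only delays this run by one step, so~\ref{C2} gives $\norm{\bx_\varepsilon(k)-\bx_\varepsilon(k-1)}\le Kb\varepsilon\rho^k\norm{\be}$. Hence $\bx_\varepsilon(k)/\varepsilon+q\Pi\be=O(\rho^k)$, uniformly in $\varepsilon$. Letting $\varepsilon\to0$ and then $k\to\infty$ yields $\sum_jt_j(W)=q\Pi$. This gives the values at $\zeta=1$.

Suppose now that $\gamma:=T_w(\zeta)$ has $|\gamma|\ge1$ for some $0<|\zeta|<1/\rho$. Identify the plane of the first two coordinates of $\R^n$ with $\mathbb C$, and let $Wv=wv$ with $v\neq0$. For the input $\bu(k)=\zeta^{-k}v$, equation~\eqref{eq:conv} and the bound on $t_j(W)$ give
\[
\bx(k)=-\gamma\bu(k)+O(\rho^k).
\]
For $c\in\mathbb C$, the real-linear map $y\mapsto c\bar y$ is symmetric and has norm $|c|$. We can therefore choose $\Delta_i(k)$ of this form, extended by zero on the other coordinates, so that it sends $-\gamma u^i(k)$ to $u^i(k)$. Then $\bu=\Delta\bx+\be$ with $\be(k)=O(\rho^k)$, and~\eqref{eq:iss} gives $\bx(k)=O(k\rho^k)$. This contradicts $|\zeta|^{-1}>\rho$ and proves~\ref{nec1}.

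For the other statements, let $T^{[l]}$ be the polynomial obtained by multiplying the terms of total degree $j$ in $T$ by $\max\{1-j/l,0\}$. Then $(r_1,r_2)\in\mathcal D$ if and only if $|T^{[l]}|\le1$ on the torus $|\zeta|=r_1$, $|\eta|=r_2$ for all $l$. Necessity is the bound on the Fej\'er means of $z\mapsto T(z\zeta,z\eta)$. Sufficiency follows from the maximum principle and Montel's theorem.

The network $W=(1-\sigma)\Pi+\sigma S_N$ has $\sigma(W)=\sigma$ and the eigenvalues $w=\sigma e^{2\pi\mathrm ij/N}$, $0<j<N$. As $N$ varies, these are dense in the circle $|w|=\sigma$. By~\ref{nec1}, $|T^{[l]}(\zeta,w\zeta)|\le1$ for these $w$ when $|\zeta|=1$, and also when $|\zeta|=1/\rho$ if the factor is common. Continuity gives both memberships in~\ref{nec2}. In the second case, $T(1,\cdot)$ is holomorphic for $|\eta|<\sigma/\rho$ and vanishes at all these $w$, so it vanishes identically.

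Finally, \ref{nec3} follows from the three lines theorem applied to $z\mapsto T^{[l]}(\omega_1r_1^{1-z}\tilde r_1^{\,z},\omega_2r_2^{1-z}\tilde r_2^{\,z})$ with $|\omega_1|=|\omega_2|=1$.
\end{proof}

For a sequence of costs, let $\bx^*(k)$ stack $N$ copies of the minimizer of $\sum_if_i(\cdot,k)$, and let $\bg^*(k)$ stack the local gradients there. Set $\bu^*=(\bg^*-a\bx^*)/b$ and $\bu^*(-1)=0$. The converse below is a small-gain argument.

\begin{theorem}[Sufficient conditions for contractivity]\label{th:suf}
Consider a linear solver, $0<\rho<1$ and $0\le\sigma<1$. Assume that:
\begin{enumerate}
\item $(\zeta,w)\mapsto T_w(\zeta)$ is holomorphic near the set $\{|\zeta|\le1/\rho,\ |w|\le\sigma\}$, has modulus less than one on it, and vanishes for $\zeta=1$;
\item $T_1$ is holomorphic near the disc $|\zeta|\le1/\rho$, has modulus less than one on it, and $T_1(1)=q$.
\end{enumerate}
Then the solver is contractive with factor $\rho$ on every network with $\sigma(W)\le\sigma$. Moreover, for a constant $K'$ that is common to these networks and to all sequences of costs,
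\begin{equation}\label{eq:track}
\norm{\bx(k)-\bx^*(k)}\le K'\sum_{j=0}^k\rho^{k-j}\norm{\bu^*(j)-\bu^*(j-1)}.
\end{equation}
\end{theorem}

\begin{proof}
By compactness, both moduli are at most some $\theta<1$. Let $\mathbf T(\zeta)=\sum_jt_j(W)\zeta^j$. The matrix $W$ fixes $\mathbf 1$ and has norm at most $\sigma$ on the invariant subspace $\mathbf 1^\perp$. Thus $\mathbf T(1)=q\Pi$ and, by von Neumann's inequality, $\norm{\mathbf T(\zeta)}\le\theta$ for $|\zeta|\le1/\rho$. By Parseval's identity and causality, the convolution~\eqref{eq:conv} has gain at most $\theta$ for
\[
\norm{\by}_k:=\Big(\sum_{j\le k}\rho^{-2j}\norm{\by(j)}^2\Big)^{1/2}.
\]

For the two runs in~\ref{C2}, we have $\bx(k_0)=\bx'(k_0)$, and $\norm{\bu(j)-\bu'(j)}\le\norm{\bx(j)-\bx'(j)}$ for $j\ne k_0$. Hence
\[
\norm{\bx-\bx'}_k\le\theta\norm{\bx-\bx'}_k+\theta b^{-1}\rho^{-k_0}\norm{\bg(k_0)-\bg'(k_0)},
\]
which proves~\ref{C2}.

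Next, $\Pi\bg^*=0$ gives $\bx^*=-\mathbf T(1)\bu^*$. In terms of generating functions,
\[
\bx-\bx^*=-\mathbf T(\zeta)(\bu-\bu^*)-\frac{\mathbf T(\zeta)-\mathbf T(1)}{1-\zeta}\,(1-\zeta)\bu^*.
\]
The quotient is holomorphic, and its norm on $|\zeta|=1/\rho$ is at most $2/(1-\rho)$. Since $\norm{\bu-\bu^*}_k\le\norm{\bx-\bx^*}_k$, we obtain~\eqref{eq:track} with $K'=2/((1-\theta)(1-\rho))$. For time-invariant costs, this gives~\ref{C1}.
\end{proof}

\section{Solvers with finite memory}\label{sec:finite}

By Theorem~\ref{th:nec}, the function $T$ vanishes on the line $\zeta=1$ and tends to $q$ along the line $\zeta=\eta$. The two lines meet at $(1,1)$, and slowly mixing networks force $T$ to be bounded close to that point. So $T$ has to pass from $0$ to $q$ at many scales, and this takes memory.

\begin{theorem}[Memory required for contractivity]\label{th:memory}
Consider a solver with finite memory $d$.
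\begin{enumerate}
\item\label{mem1} The solver is contractive on only finitely many directed rings.
\item\label{mem2} Let $2\le\chi_0<\infty$. If the solver is contractive on all networks with $\chi(W)\le\chi_0$, and has factor $\rho$ on all networks with $\chi(W)\le2$, then
\[
1-\rho\le\frac{64}{q}\,\chi_0^{-q/(8d+q)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the solver is contractive on infinitely many rings. Their eigenvalues are $(1+v)/2$, where $v$ ranges over a dense subset of the unit circle. By Theorem~\ref{th:nec}\ref{nec1}, the polynomials $T^{[l]}(\zeta,\zeta(1+v)/2)$ are bounded by one for $|\zeta|=1$ and these $v$, and hence on $\D^2$. By Montel's theorem, the rational function $U(\zeta,v)=T(\zeta,\zeta(1+v)/2)$ is holomorphic and bounded by one on $\D^2$.

Write $U=P/Q$ in lowest terms. For every $v$, we have $P(\zeta,v)=Q(\zeta,v)T_{(1+v)/2}(\zeta)$ as series in $\zeta$. Thus $P(1,v)=0$ for infinitely many $v$, and so $U(1,\cdot)\equiv0$. On the other hand, $U(\zeta,1)=T_1(\zeta)\to q$ as $\zeta\to1$. This contradicts Proposition~\ref{prop:rat}\ref{rat2} and proves~\ref{mem1}.

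For~\ref{mem2}, set $\epsilon=1-\rho$, $\Lambda=64/(q\epsilon)$ and $\sigma_0=1-1/\chi_0$. The claim is that $\chi_0\le\Lambda^{1+8d/q}$, so we may assume $\chi_0>\Lambda$. By Theorem~\ref{th:nec}\ref{nec2}, the set $\mathcal D$ contains $(1,\sigma_0)$ and $(1/\rho,1/2)$. Fix
\[
\tau\in[2/\chi_0,\ q\epsilon/8],\qquad y=1-\tau .
\]
Theorem~\ref{th:nec}\ref{nec3} with $\theta=\tau/2$ gives a pair $(r_1,r_2)\in\mathcal D$ with
\[
r_1=\rho^{-\theta}\ge1+\epsilon\tau/2,\qquad r_2\ge\sigma_0(1-\theta)>\sigma_0-\theta\ge y .
\]
So $T(\cdot,y)$ is bounded by one on the disc of radius $\epsilon\tau/2$ about $1$, and it vanishes at the center. Likewise, $T_1-q$ is bounded by two on the disc of radius $\epsilon$ about $1$, and it vanishes at the center. The Schwarz lemma gives
\begin{equation}\label{eq:twopoints}
|T(1-q\epsilon\tau/8,\,y)|\le q/4,\qquad |T(y,y)-q|\le2\tau/\epsilon\le q/4 .
\end{equation}

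Let $U(z_1,z_2)=T(z_1,\sigma_0z_2)$, and let $\Phi$ be as in Proposition~\ref{prop:rat}. Both points in~\eqref{eq:twopoints} have the coordinate $p=(\sigma_0-y)/(\sigma_0+y)$, which lies in $[\tau/4,\tau]$. Their coordinates $s=(1-\zeta)/(1+\zeta)$ lie in
\[
[q\epsilon\tau/16,\ \tau]\subset[q\epsilon p/16,\ 4p].
\]
Hence $\Phi(\cdot,p)$ varies by at least $q/2$ on the last interval, whose endpoints have ratio $\Lambda$. As $\tau$ runs through its range, $p$ covers $[2/\chi_0,2/\Lambda]$. Proposition~\ref{prop:rat}\ref{rat1} now yields $\frac q2\log(\chi_0/\Lambda)\le4d\log\Lambda$, which is the claim.
\end{proof}

We next construct solvers that match this bound. Fix $2\le\chi_0<\infty$ and an integer $J\ge1$, and let
\[
m=\lceil2\log\kappa\rceil,\qquad\Lambda=\max\{16,\chi_0^{1/J}\},\qquad R=\Lambda^m .
\]
We use a cascade of geometrically spaced lead filters, as in the approximation of fractional derivatives~\cite{Oustaloup}:
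\[
\phi(p)=2-\frac1{1+p},\qquad\psi(p)=\prod_{j=-m}^{J}\phi(\Lambda^jp),\qquad\Gamma(p',p)=\frac{\psi(p')-\psi(p)}{\psi(p')+\psi(p)} .
\]
The proposed transfer function is
\begin{equation}\label{eq:Tfinite}
T(\zeta,\eta)=q\eta\,\frac{\Gamma(p',p)}{\Gamma(Rp,p)},\qquad p=1-\eta,\quad p'=p+(R-1)(1-\zeta).
\end{equation}

\begin{theorem}[Contraction analysis of the finite-memory solver]\label{th:finite}
The function~\eqref{eq:Tfinite} is the transfer function of a linear solver with memory $n(4J+4m+5)$. On every network with $\chi(W)\le\chi_0$, this solver is contractive with any factor $\rho\in(1-1/(R\chi(W)),1)$.
\end{theorem}

\begin{proof}
We first show that, for $\re p>0$,
\begin{equation}\label{eq:psi}
|\arg\psi(p)|<\frac\pi4,\qquad\text{and}\qquad|\Gamma(Rp,p)|\ge q\quad\text{if }\ \frac1{2\chi_0}\le|p|\le2 .
\end{equation}
We have $\log\phi(p)=\int_0^{\log2}\frac{e^tp}{1+e^tp}\,dt$, and $|\im\frac z{1+z}|\le1/(2\cosh\log|z|)$ for $\re z>0$. The function $1/(2\cosh)$ is unimodal, with maximum $1/2$ and integral $\pi/2$. Its sum over an arithmetic progression with step $\log\Lambda$ is therefore at most $1/2+\pi/(2\log\Lambda)$. It follows that $|\arg\psi(p)|\le(\log2)/2+\pi/8<\pi/4$.

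For $\re z>0$, we also have $2-1/|z|\le|\phi(z)|\le1+|z|$. In the stated range of $p$, and for $j\ge1$, we have $|\Lambda^{J+j}p|\ge8$ and $|\Lambda^{-j}p|\le1/8$. By telescoping,
\[
\left|\frac{\psi(Rp)}{\psi(p)}\right|=\prod_{j=1}^m\left|\frac{\phi(\Lambda^{J+j}p)}{\phi(\Lambda^{-j}p)}\right|\ge\Big(\frac53\Big)^m\ge\kappa .
\]
Thus $|\Gamma(Rp,p)|\ge(\kappa-1)/(\kappa+1)$, which proves~\eqref{eq:psi}.

To realize $T$, say that a scalar function has order $j$ if it is a constant plus an expression~\eqref{eq:T} with real $j\times j$ matrices $A_0,A_1$. Affine functions have order one. Orders add under sums and products, by parallel and series connection. A reciprocal keeps the order if the value at the origin is nonzero, as one sees by solving for the input. So each factor $\phi$ has order one, and each of the two functions $\Gamma=1-2/(1+\psi(\cdot)/\psi(p))$ in~\eqref{eq:Tfinite} has order $2(J+m+1)$. All the reciprocals are allowed, since $(p',p)=(R,1)$ at the origin and $\Gamma(R,1)\ne0$. Hence $T$ has order $4J+4m+5$, and $T(0,0)=0$. The solver runs, in each of the $n$ coordinates,
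\[
x^i=-C_0\xi^i,\qquad u^i=\frac{g^i-ax^i}{b},\qquad(\xi^i)^+=A_0\xi^i+B_0u^i+\sum_jW_{ij}(A_1\xi^j+B_1u^j).
\]

It remains to check the hypotheses of Theorem~\ref{th:suf} with $\sigma=\sigma(W)$. Let $|\zeta|\le1/\rho$ and $|\eta|\le\sigma/\rho$. Since $R\rho>R-1+\sigma$, we have $|\eta|<1$, $|p|\le2$, and
\[
\re p'\ge R-\frac{R-1+\sigma}{\rho}>0,\qquad\re p\ge\rho-\sigma>(1-\sigma)\Big(1-\frac1R\Big)\ge\frac1{2\chi_0}.
\]
By~\eqref{eq:psi}, the ratios $\psi(p')/\psi(p)$ and $\psi(Rp)/\psi(p)$ have positive real part. So both functions $\Gamma$ are holomorphic, $|\Gamma(p',p)|<1$, and $|T|<1$. If $\zeta=1$, then $p'=p$ and $T=0$. If $\zeta=\eta$, then $p'=Rp$, so $T_1(\zeta)=q\zeta$. Finally, $R\ge\kappa$ gives $\rho>1-1/\kappa\ge q$, so $|T_1|<1$ for $|\zeta|\le1/\rho$.
\end{proof}

A solver with slowdown $R$ has factor $1-1/(2R)$ on the networks with $\chi(W)\le2$. The two theorems therefore give the following result.

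\begin{corollary}[Trade-off between memory and speed]\label{cor:tradeoff}
Let $2\le\chi_0<\infty$ and $m=\lceil2\log\kappa\rceil$. For all positive integers $d$ and $J$,
\[
R^*(d,\chi_0)\ge\frac q{128}\,\chi_0^{q/(8d+q)},\qquad R^*\big(n(4J+4m+5),\chi_0\big)\le\max\{16,\chi_0^{1/J}\}^m .
\]
In particular, for $d\ge n(4m+9)$,
\[
1+\log R^*(d,\chi_0)=\Theta\Big(1+\frac{\log\chi_0}{d}\Big),
\]
with constants that depend only on $n$ and $\kappa$.
\end{corollary}

\section{Solvers with unbounded memory}\label{sec:infinite}

We now allow unbounded memory and ask for contractivity on all networks. Let $\beta=1-\kappa^{-2}$ and $c_r=\binom{2r}{r}/((2r-1)4^r)$, so that $\sqrt{1-z}=1-\sum_{r\ge1}c_rz^r$ and $\sum_{r\ge1}c_r=1$. Each agent keeps two chains of registers $y_r^i,z_r^i\in\R^n$, $r\ge1$, all initially zero. The \emph{square-root solver} is
\begin{equation}\label{eq:sqrt}
\begin{gathered}
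\bx=\frac1{\ls-\li}\sum_{r\ge1}c_r(\by_r+\bz_r),\qquad\by_0=\ls\bx-\bg,\qquad\bz_0=\bg-\li\bx,\\
\by_r^+=W\by_{r-1},\qquad\bz_r^+=\beta\bz_r+(1-\beta)W\bz_{r-1},\qquad r\ge1 .
\end{gathered}
\end{equation}
This is a linear solver whose states and messages are bounded sequences. At time $k$, only the registers with $r\le k$ can be nonzero. Each iteration is thus a finite computation, with storage and message length proportional to $k$.

\begin{theorem}[Optimal contraction factor on all networks]\label{th:kappa}
The following statements hold.
\begin{enumerate}
\item\label{k1} On every network $W$, the solver~\eqref{eq:sqrt} is contractive with any factor $\rho\in\big(1-\frac{1-\sigma(W)}{\kappa^2},1\big)$.
\item\label{k2} Let $0<\sigma<1$. If a solver is contractive on all networks, and has factor $\rho$ on those with $\sigma(W)\le\sigma$, then $\rho\ge\sigma^{1/\kappa^2}$.
\item\label{k3} $R^*(\infty,\infty)=\kappa^2$.
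\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tilde\eta=(1-\beta)\eta/(1-\beta\zeta)$. In terms of generating functions, with $\eta=\zeta W$, the updates give $\by_r=\eta^r\by_0$ and $\bz_r=\tilde\eta^r\bz_0$. Since $(\ls-\li)\bx=\by_0+\bz_0$, the first equation of~\eqref{eq:sqrt} reads $\sqrt{1-\eta}\,\by_0+\sqrt{1-\tilde\eta}\,\bz_0=0$. Substituting $\by_0=b(\bx-\bu)$ and $\bz_0=b(\bx+\bu)$, we find
\[
T(\zeta,\eta)=\frac{\sqrt{1-\tilde\eta}-\sqrt{1-\eta}}{\sqrt{1-\tilde\eta}+\sqrt{1-\eta}} .
\]
Put $\sigma=\sigma(W)$, so that $\rho>\beta+(1-\beta)\sigma$. For $|\zeta|\le1/\rho$ and $|\eta|\le\sigma/\rho$, we have $|\eta|<1$ and $|\tilde\eta|\le(1-\beta)\sigma/(\rho-\beta)<1$. Both square roots then have argument in $(-\pi/4,\pi/4)$, so $T$ is holomorphic and $|T|<1$. If $\zeta=1$, then $\tilde\eta=\eta$ and $T=0$. If $\zeta=\eta$, then $1-\tilde\eta=(1-\zeta)/(1-\beta\zeta)$, and so
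\[
T_1(\zeta)=\frac{1-\sqrt{1-\beta\zeta}}{1+\sqrt{1-\beta\zeta}} .
\]
This function is holomorphic with modulus less than one for $|\zeta|<1/\beta$, and $T_1(1)=q$. Theorem~\ref{th:suf} proves~\ref{k1}.

For~\ref{k2}, suppose that $\rho<\sigma^{1/\kappa^2}$. After increasing $\rho$ if necessary, we can write $\rho=\sigma^{1/R}$ with $1<R<\kappa^2$. By Theorem~\ref{th:nec}\ref{nec2}, $\mathcal D$ contains $(1,\sigma')$ for all $\sigma'<1$, and hence $(1,1)$. It also contains $(1/\rho,\rho^{R-1})$. By Theorem~\ref{th:nec}\ref{nec3}, $T$ converges and $|T|\le1$ on
\[
\Omega=\{(\zeta,\eta):\ |\zeta|<1/\rho,\ \ |\eta|<1,\ \ |\zeta|^{R-1}|\eta|<1\}.
\]
Moreover, $T(1,\eta)=0$ for $|\eta|<1$.

For small $\tau>0$, let $c=\tau/((R-1)\log(1/\rho))<1$, and define on the half-plane $\re v>c$
\[
\zeta(v)=\exp\Big(-\tau\,\frac{v-1/v}{R-1}\Big),\qquad\eta(v)=\exp(-\tau/v).
\]
This curve lies in $\Omega$, because $0<\re(1/v)<1/c$ and $|\zeta|^{R-1}|\eta|=e^{-\tau\re v}$. So $h(v)=T(\zeta(v),\eta(v))$ is holomorphic and bounded by one on the half-plane. Since $\zeta(1)=1$, we have $h(1)=0$. At $v=\sqrt R$, both coordinates equal $e^{-\tau/\sqrt R}$. The Schwarz lemma for the half-plane gives
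\[
\big|T_1(e^{-\tau/\sqrt R})\big|=|h(\sqrt R)|\le\frac{\sqrt R-1}{\sqrt R+1-2c}.
\]
Letting $\tau\to0$, we get $\frac{\kappa-1}{\kappa+1}\le\frac{\sqrt R-1}{\sqrt R+1}$. This means $R\ge\kappa^2$, a contradiction.

Finally, \ref{k1} gives $R^*(\infty,\infty)\le\kappa^2$. If a solver has slowdown $R$ on all networks, then~\ref{k2} gives $1-(1-\sigma)/R\ge\sigma^{1/\kappa^2}$ for every $\sigma\in(0,1)$. Comparing the two sides to first order as $\sigma\to1$ yields $R\ge\kappa^2$.
\end{proof}

\begin{remark}[Several exchanges per gradient]
The lower bounds persist if each iteration contains $h$ consecutive exchanges. The linearization then has terms $W^r\otimes A_r$ and $W^r\otimes B_r$ for $r\le h$. In~\eqref{eq:T}, use $\sum_r\zeta^{h-r}\eta^rA_r$ and $\sum_r\zeta^{h-r}\eta^rB_r$, so that $T_w(\zeta)=\sum_jt_j(w)\zeta^{hj}$. The proofs of Theorems~\ref{th:nec}, \ref{th:memory} and~\ref{th:kappa}\ref{k2} then apply with $\rho^{1/h}$ and $hd$ in place of $\rho$ and $d$.
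\end{remark}

\section{Time-varying optimization}\label{sec:tv}

\subsection{Tracking on directed networks}

Both new solvers satisfy the hypotheses of Theorem~\ref{th:suf}. Summing the geometric series in~\eqref{eq:track} gives a counterpart, for directed networks, of the distributed tracking result in~\cite{CJB}.

\begin{corollary}[Tracking error]\label{cor:track}
Consider the solver~\eqref{eq:sqrt} with $1-(1-\sigma)/\kappa^2<\rho<1$, or the solver of Theorem~\ref{th:finite} with $\sigma\le1-1/\chi_0$ and $1-(1-\sigma)/R<\rho<1$. Assume that, in each step, the minimizer moves by at most $\beta_1$ and each local gradient at the minimizer changes by at most $\beta_2$. Then, on every network with $\sigma(W)\le\sigma$,
\[
\limsup_{k\to\infty}\frac{\norm{\bx(k)-\bx^*(k)}}{\sqrt N}\le\frac{K'(a\beta_1+\beta_2)}{b(1-\rho)},
\]
where $K'$ does not depend on $N$, $W$ or the costs.
\end{corollary}

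\subsection{Loss of tracking in continuous time}

Consider linear dynamics with finitely many states per agent,
\begin{equation}\label{eq:ct}
\dot\xi=(I\otimes A_0+L\otimes A_1)\xi+(I\otimes B_0+L\otimes B_1)\bg,\qquad\bx=(I\otimes C_0)\xi,
\end{equation}
applied identically to each coordinate, where $L$ is a Laplacian and $g^i=\nabla f_i(x^i,t)$. This form includes the distributed PD dynamics of~\cite{CJB}, with or without augmentation. A \emph{weighted ring} is a Laplacian $L=\omega(I-S_N)$ with $0<\omega<1$.

\begin{theorem}[Instability under slowly varying costs]\label{th:ct}
Assume that, on every weighted ring and for all time-invariant costs, the estimates of~\eqref{eq:ct} started from $\xi=0$ converge to the minimizer. Then, for every $\varepsilon>0$, there exist a weighted ring and costs $f_i(x,t)=\frac12x^\top H_i(t)x$ with $\norm{\dot H_i(t)}\le\varepsilon$ such that $\norm{\bx(t)}$ grows exponentially along some trajectory with $\sum_i\xi^i(0)=0$.
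\end{theorem}

\begin{proof}
Substitute $\bg=a\bx+b\bu$. On an eigenvector of $L$ with eigenvalue $\lambda$, let $A(\lambda)$ and $B(\lambda)$ be the resulting state and input matrices, which are affine in $\lambda$. Define the rational function $V(s,\lambda)=-C_0(sI-A(\lambda))^{-1}B(\lambda)$.

The costs $\frac a2\norm{x}^2+b\,x^\top e^i$ produce the constant input $\bu=\be$, and then $\bx(t)\to-q\Pi\be$. By the final value theorem, as $s\downarrow0$, we have $V(s,0)\to q$ and $V(s,\lambda)\to0$ for each nonzero eigenvalue $\lambda$ of a weighted ring. These eigenvalues are dense in the disc $|\lambda-1|<1$.

Let $\delta=\varepsilon/(2b)$ and $U(z_1,z_2)=V(\delta(1-z_1),1-z_2)$. As in the proof of Theorem~\ref{th:memory}\ref{mem1}, $U(1,\cdot)\equiv0$ and $U(z,1)\to q$ as $z\to1$. If $|U|\le1$ held on $\D^2$ outside the zeros of its denominator, then $U$ would extend holomorphically to $\D^2$ and contradict Proposition~\ref{prop:rat}\ref{rat2}. So $|U|>1$ on a nonempty open subset of $\D^2$. We can thus choose $s$ with $|s-\delta|<\delta$, and a nonzero eigenvalue $\lambda$ of a weighted ring, such that $sI-A(\lambda)$ is invertible and $|V(s,\lambda)|>1$.

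Let $v$ be the corresponding Fourier eigenvector. Its entries are nonzero and sum to zero. Identify a coordinate plane with $\mathbb C$ as before. Then
\[
u^i(t)=e^{st}v^i,\qquad\xi^i(t)=(sI-A(\lambda))^{-1}B(\lambda)u^i(t),\qquad x^i(t)=-V(s,\lambda)u^i(t)
\]
solve the dynamics. The symmetric map $\Delta_i(t):y\mapsto(u^i(t)/\overline{x^i(t)})\,\bar y$ has norm less than one, sends $x^i(t)$ to $u^i(t)$, and satisfies $\norm{\dot\Delta_i}\le2|\im s|\le2\delta$. So this is a trajectory for $H_i=aI_n+b\Delta_i$. It grows at the rate $\re s>0$.
\end{proof}

\begin{remark}[Convergence without contractivity]
The hypothesis of Theorem~\ref{th:ct} is not vacuous. For $0<\gamma<\li$, consider the PD dynamics $\gamma\dot\bx=-\bg-\nu-L\bx$, $\dot\nu=L\bx$, with $\Pi\nu=0$, which are of the type studied in~\cite{KCM}. Move the optimal equilibrium to the origin, so that $\nabla f_i(0)=0$. Let $\varphi(\bx)=\sum_if_i(x^i)-\frac\gamma2\norm{\bx}^2$, with convex conjugate $\varphi^*$, and let $\by=-\nu-\gamma\bx$. Then $\dot\by=\nabla\varphi(\bx)-\by$. The split dual objective, of the kind used in~\cite{HBM}, satisfies
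\[
\frac{d}{dt}\Big(\varphi^*(\by)+\frac\gamma2\norm{\bx}^2\Big)=-(\nabla\varphi^*(\by)-\bx)^\top(\by-\nabla\varphi(\bx))-\bx^\top L\bx .
\]
On a weighted ring, this is negative away from the origin, so these dynamics converge for all time-invariant costs. By the theorem, they nevertheless fail to track even a constant minimizer.
\end{remark}

\section{Conclusion}\label{sec:concl}

On undirected graphs, PD dynamics combine contractivity, constant memory and independence of the network. On directed networks, no solver of the form~\eqref{eq:solver} has all three properties. A bounded slowdown takes memory logarithmic in the largest mixing time, and the best slowdown on all networks is $\kappa^2$.

The exponents in Corollary~\ref{cor:tradeoff} agree only up to a factor that depends on $n$ and $\kappa$, and the exact exponent remains open. Our lower bounds use rotating Hessians, so they do not cover scalar decision variables. Switching networks, and solvers that evaluate several gradients per iteration, are also not treated here.

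\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:rat}}

The derivative estimate below adapts to two variables the squared-kernel argument from Bernstein inequalities in model spaces; see~\cite{Dyakonov}. Statement~\ref{rat2} is closely related to the existence of nontangential limits of bounded rational functions~\cite{BKPS}.

\begin{proof}
Write $U=P/Q$ with $P,Q$ coprime. Then $Q$ has no zero in $\D^2$. Otherwise it would have infinitely many zeros there, and all would be zeros of $P=UQ$, whereas coprime polynomials in two variables have finitely many common zeros. Define
\[
\tilde Q(z_1,z_2)=(z_1z_2)^d\,\overline{Q(1/\bar z_1,1/\bar z_2)},
\]
define $\tilde P$ likewise, and let $B=\tilde Q/Q$. We claim that, on $\D^2$,
\begin{equation}\label{eq:bern}
(1-|z_j|^2)\,|\partial_jU(z)|\le1-|B(z)|^2,\qquad j=1,2 .
\end{equation}

To prove the claim, we may assume that $Q$ has no zero on the closed bidisc. Indeed, we can replace $P(z),Q(z)$ by $P(rz),Q(rz)$ and let $r\uparrow1$. On the unit torus we then have $|B|=1$, and $B\bar U$ coincides with the holomorphic function $\tilde P/Q$. These properties, and~\eqref{eq:bern}, are invariant under disc automorphisms in each variable. So it suffices to consider $z=0$. With respect to normalized measure on the torus, the holomorphic functions $z_jB\bar U$ and $z_jB^2\bar U$ have mean zero. Therefore
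\[
|\partial_jU(0)|=\Big|\int U\bar z_j\Big|=\Big|\int U\bar z_j\,(1-B(0)\bar B)^2\Big|\le\int|1-B(0)\bar B|^2=1-|B(0)|^2 .
\]
This proves~\eqref{eq:bern}, and in particular $|B|\le1$. From now on we regard $B$ as a function of $(s,p)$. For $s,p>0$, the estimate reads
\begin{equation}\label{eq:bern2}
2s\,|\partial_s\Phi(s,p)|\le1-|B(s,p)|^2 .
\end{equation}

Fix $t>0$. The function $p\mapsto B(tp,p)$ is rational of degree at most $2d$, bounded by one for $\re p>0$, and of modulus one on the imaginary axis. Up to a unimodular constant, it is thus a product of at most $2d$ factors $(p-\bar\alpha)/(p+\alpha)$ with $\re\alpha>0$. For $p>0$, this gives
\begin{equation}\label{eq:blaschke}
1-|B(tp,p)|^2\le\sum_\alpha\Big(1-\Big|\frac{p-\bar\alpha}{p+\alpha}\Big|^2\Big)\le\sum_\alpha\frac{4p\re\alpha}{(p+\re\alpha)^2}.
\end{equation}
Each term of the last sum has integral $4$ with respect to $dp/p$. By~\eqref{eq:bern2}, the maximum in~\ref{rat1} is at most $\frac12\int_{t_1}^{t_2}(1-|B(tp,p)|^2)\,dt/t$. Integrating in $p$ and using Tonelli's theorem proves~\ref{rat1}.

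For~\ref{rat2}, write $\Phi=P_1/Q_1$ in lowest terms. If $s$ divided $Q_1$, the inequality $|P_1|\le|Q_1|$ would force it to divide $P_1$ too. Hence $Q_1(0,\cdot)\not\equiv0$, and $\Phi(0,\cdot)$ is a rational function bounded by one for $p>0$. Let $l$ be an integer larger than the order of vanishing of $Q_1(0,\cdot)$ at zero. Then
\[
\Phi(p^l,p)-\Phi(0,p)\to0\qquad\text{as }p\downarrow0 .
\]

By~\eqref{eq:blaschke} with $t=1$, there is a constant $c$ with $1-|B(s,s)|\le cs$ for all $s>0$. Given $s$, choose a unimodular $\omega$ with $\omega B(s,s)=|B(s,s)|$. The function $1-\re(\omega B(s,\cdot))$ is nonnegative and harmonic on the right half-plane. For $0<s\le p$, Harnack's inequality gives
\[
1-|B(s,p)|\le\frac ps\,\big(1-|B(s,s)|\big)\le cp .
\]
Integrating~\eqref{eq:bern2} from $s=p^l$ to $s=p$, we obtain $|\Phi(p,p)-\Phi(p^l,p)|\le c\,l\,p\log(1/p)$ for $p<1$, and this tends to zero. Hence $\lim_{p\downarrow0}\Phi(0,p)=\lim_{p\downarrow0}\Phi(p,p)$. Exchanging the two variables shows that $\lim_{s\downarrow0}\Phi(s,0)$ has the same value.
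\end{proof}

\end{document}
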